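# Sharp Mistake Bounds for Learners That Remember Fixed Linear Combinations of Their Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perceptron, Winnow and the other quasi-additive algorithms keep one sum of their mistakes and transform it componentwise into a weight vector. We ask what could be gained by keeping many sums and transforming them arbitrarily. We consider learners with linear hypotheses that remember $k$ linear combinations of their mistakes, with coefficients of logarithmic bit length that are fixed in advance. Instances are real vectors in $n$ dimensions, separable with normalized gap $\gamma$. If $k$ is smaller than $\min(n,\gamma^{-2})$ by a polylogarithmic factor, then for fixed $p\ge2$ the bound $(p-1)/\gamma^2$ of the $p$-norm Perceptron is asymptotically optimal, including its constant. With $O(n\log(2/\gamma))$ combinations, $O(n\log(2/\gamma))$ mistakes suffice.

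Under analogous conditions we determine the leading constant for Winnow's problem, for every bounded separable problem, and for every sufficiently spread-out target on the cube that is known up to renaming and negating attributes. Each constant is attained by a quasi-additive algorithm, whose rate and transformation may depend on the number of mistakes so far. All the lower bounds come from one theorem, which turns noisy data into separable data that such learners cannot exploit.

**Keywords:** Perceptron, Winnow, quasi-additive algorithms, mistake bounds, memory, Gaussian width

## 1. Introduction

Grove, Littlestone and Schuurmans (2001) observed that Perceptron and Winnow have the same architecture. Each adds its mistakes into a vector $\mathbf z$ and predicts with the weights $w_i=f(z_i)$. They called such algorithms *quasi-additive* and developed a general way to bound their mistakes. They also introduced the $p$-norm Perceptron, which makes at most $(p-1)/\gamma^2$ mistakes when the gap, normalized by conjugate norms, is $\gamma$. The main direction they left open was the search for better algorithms of this kind.

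That search raises three questions. Does a componentwise transformation lose anything against an arbitrary one? Would several sums, with different weightings of the past, be better than one? And does the analysis lose anything? The last question arises because the $p$-norm proof uses only the *average* margin of the mistakes, whereas separability promises a margin on *every* example.

The stronger promise can be worth a great deal. Cutting-plane methods use it to make only $O(n\log(2/\gamma))$ mistakes (Maass & Turán, 1994). Consequently the familiar lower bounds do not settle our questions. Those based on orthogonal examples need about $1/\gamma^2$ dimensions, and those for regret use data that is not separable.

We show that all three answers are no, to leading order, over a wide range of problems and dimensions. Section 2 defines *linear-memory learners*. They hold linear combinations of their mistakes as exact real vectors and compute a linear hypothesis from them in any way they like. The essential restriction is that the coefficients do not depend on the data. We measure such a learner by a *capacity*, which is the number of combinations times a logarithmic factor in the usual cases.

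Sections 3 and 4 give the main construction. A teacher starts from noisy data and repairs each example so that it is both a mistake and correctly separated. The repairs depend on the target, but we prove that they reveal too little through the learner's memory to be useful.

Section 5 applies this to bounded problems with one convex average constraint on the weights and one on the squared attributes. Each has a constant $V$ such that the best mistake bound is $(1+o(1))V^2/\gamma^2$, provided the capacity is below $\min(n,\gamma^{-2})$ by a polylogarithmic factor. A quasi-additive algorithm attains it.

Section 6 proves, under the same condition, that the constant $p-1$ is optimal. This gives an abrupt transition when $n$ is well below $\gamma^{-2}$. Keeping $n/\mathrm{polylog}(n/\gamma)$ sums is no better than keeping one, while keeping $O(n\log(2/\gamma))$ sums makes the dependence on $1/\gamma$ logarithmic.

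Section 7 treats instances in the cube. It gives a lower bound in terms of Gaussian width for any target class whose width is large relative to its radius. It also gives matching algorithms when the class consists of the signed permutations of one vector, and shows that Winnow's constant is optimal. Sections 8–10 discuss related work and what remains open.

## 2. Linear-memory learners

A learner with weight vector $\mathbf w$ predicts $\operatorname{sign}(\mathbf w\cdot\mathbf x)$, where $\operatorname{sign}(0)=1$. If it errs on $(\mathbf x,y)$, we call $\mathbf v=y\mathbf x$ the *mistake vector*. Every mistake vector satisfies $\mathbf w\cdot\mathbf v\le0$. Conversely, any such $\mathbf v$ becomes a mistake vector when the teacher presents $(-\mathbf v,-1)$. All our instance sets are symmetric about the origin. Forcing $T$ mistakes with target $\mathbf u$ and gap $\delta$ therefore means finding instances with

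$$\mathbf w_t\cdot\mathbf v_t\le0,\qquad \mathbf u\cdot\mathbf v_t\ge\delta,\qquad t=1,\dots,T.$$

A linear-memory learner is specified by fixed vectors $\mathbf a_{t,s}\in\mathbb R^k$ and Borel functions $F_t$.

**LM**$\langle \mathbf a,F\rangle$**, after $t$ mistakes:**

$$Z_t:=\sum_{s\le t}\mathbf a_{t,s}\mathbf v_s^{\top},\qquad \mathbf w_{t+1}:=F_t(Z_t,\text{advice}_t).$$

The $k$ rows of $Z_t$ are the remembered combinations. The advice is a string of $B$ bits. It may be any Borel function of the history, and even of the target. Rescaling all instances by a fixed constant can be absorbed into $F_t$, and we do so freely.

A *scheduled quasi-additive algorithm* is the special case

$$\mathbf z_t=\mathbf z_{t-1}+a_t\mathbf v_t,\qquad w_{t+1,i}=f_t(z_{t,i}),$$

with no advice. The algorithms of Grove et al. have constant $a_t$ and $f_t$.

What matters about the coefficients is how easily the contribution of one mistake can be imitated by later ones. Put

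$$\lambda_{t,s}=\min\Big\{\sum_{r=s}^t\theta_r^2:\ \sum_{r=s}^t\theta_r\mathbf a_{t,r}=\mathbf a_{t,s}\Big\}\le1 .$$

The *capacity* of the learner up to $T$ mistakes is

$$K=1+B+\max_{t\le T}\sum_{s\le t}\lambda_{t,s}.$$

**Lemma 2.1.** *(a) If $k=1$ and $0<a_{t,1}\le\dots\le a_{t,t}$, then $\sum_s\lambda_{t,s}\le1+\ln t$.*

*(b) Let $A\ge1$. Suppose that, after a common rescaling, all coefficients are integers of magnitude at most $A$, or that $k=1$ and they lie in $[1,A]$. Then $\sum_s\lambda_{t,s}\le k+k\ln(ktA^2)$.*

**Proof:** Drop the subscript $t$. For (a), take $\theta_r=a_s/((t-s+1)a_r)$.

For (b), let $C_s=\sum_{r=s}^t\mathbf a_r\mathbf a_r^\top$, and let $P_s$ be the product of its nonzero eigenvalues, with $P_{t+1}=1$. Least squares gives $\lambda_s=\mathbf a_s^\top C_s^+\mathbf a_s$. If $\mathbf a_s$ is in the range of $C_{s+1}$, then

$$\lambda_s=1-P_{s+1}/P_s\le\ln(P_s/P_{s+1}).$$

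Otherwise $\lambda_s=1$, and $P_s/P_{s+1}$ is the squared distance from $\mathbf a_s$ to that range. This second case occurs at most $k$ times. The product of these squared distances is the Gram determinant of the vectors concerned, which is at least 1. Summing gives at most $k+\ln P_1$, and $P_1\le(ktA^2)^k$. □

Thus a plain sum has logarithmic capacity, as does a sum with exponential forgetting or a polynomial rate schedule. With $O(\log T)$-bit coefficients and no advice, $k$ combinations have capacity $O(k\log(kT))$.

## 3. Hiding the gap

Suppose the teacher were allowed to use noisy data. It could draw random sign vectors and choose a target that correlates with their sum. The learner would see the next vector as having mean zero. The teacher, who knows the sum, would see a drift toward the target. We formalize this idea with several blocks of signs.

A *script* has $J$ blocks of length $\ell$, a parameter $0<\varepsilon\le1/4$, and a random secret. The secret determines a target $\mathbf u$, scale vectors $\boldsymbol\sigma_j\in[0,1]^n$, and block sums $\mathbf G_j$. We require $\mathbf G_j$ to be distributed as a sum of $\ell$ uniform sign vectors, independently of

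$$\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_j,\ \mathbf G_1,\dots,\mathbf G_{j-1}.$$

Given the secret, each attribute in each block independently receives a uniformly random sequence of $\ell$ signs with the prescribed sum.

Only the first $\lfloor(1-\varepsilon)\ell\rfloor$ sign vectors of each block are used, giving $T=J\lfloor(1-\varepsilon)\ell\rfloor$ steps. For step $t$ in block $j$, define:

- $\mathbf x_t$: the current sign vector, multiplied componentwise by $\boldsymbol\sigma_j$;
- $\mathbf b_t$: the average of the current and all later sign vectors of that block, multiplied componentwise by $\boldsymbol\sigma_j$.

Given the secret and the earlier steps, $\mathbf x_t$ has independent components and mean $\mathbf b_t$. Now let $h=\varepsilon\ell$. Suppose $\mathbf e$ has length at most 1 and is determined by $\mathbf x_1,\dots,\mathbf x_{t-1}$ and independent randomness. At least $h$ sign vectors enter $\mathbf b_t$, and they are independent of $\mathbf e$ and $\boldsymbol\sigma_j$. Hoeffding's inequality gives

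$$\Pr(\mathbf e\cdot\mathbf b_t>\tau)\le e^{-h\tau^2/2}.\tag{1}$$

To obtain a separable mistake, the teacher removes the noise of $\mathbf x_t$ in the directions of $\mathbf w_t$ and $\mathbf u$. Someone who stored about $n$ repaired examples would notice the missing variance and find $\mathbf u$. But the repairs have mean zero and low rank. Inside a sum, each can be attributed to slight changes in the noise of later examples. We will show that the total cost of these changes is governed by the capacity.

We use standard sub-Gaussian estimates, including Hoeffding's (1963) bound for sampling without replacement, and two further results.

*Tusnády's lemma* (Bretagnolle & Massart, 1989). If $N$ is standard normal, its quantile transform $S$ to a sum of $\ell$ uniform signs satisfies

$$|S|\le2+\sqrt\ell\,|N|,\qquad |S-\sqrt\ell\,N|\le2+N^2/4.\tag{2}$$

*Burkholder's inequality* (Burkholder, 1988). Together with Minkowski's inequality, it gives, for martingale differences $d_s$ in a Hilbert space and $m\ge2$,

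$$\Big\|\sum_s d_s\Big\|_{L^m}\le(m-1)\Big(\sum_s\|d_s\|_{L^m}^2\Big)^{1/2}.\tag{3}$$

## 4. A general lower bound theorem

**Theorem 4.1.** *For every $J$ and $0<\varepsilon\le1/4$ there is a constant $C$ with the following property. Take a script with $T$ steps, a number $0<\kappa\le1$, and a linear-memory learner whose capacity up to $T$ satisfies*

$$CK\ln^6(100nT)\le\kappa^2T.$$

*There is a randomized teacher such that, with probability at least $0.9$, for every step $t$ (in block $j$) and every attribute $i$,*

$$\mathbf w_t\cdot\mathbf v_t\le0,\qquad \mathbf u\cdot\mathbf v_t\ge\mathbf u\cdot\mathbf b_t-\kappa\|\mathbf u\|_2,\qquad |v_{t,i}|\le\sigma_{j,i}+3\varepsilon.$$

**Proof:** Set

$$L=\ln(100nT),\qquad \nu=\frac{\varepsilon}{\sqrt{8L}},\qquad \eta=\frac1{6\sqrt{nT}},$$

$$\tau_t^2=\frac{C_1KL^6}{h}\Big(1+\frac{16}{\varepsilon^2h}\Big)^t .$$

The constant $C_1\ge1$ will depend only on $\varepsilon$. The last factor is at most $e^{16J/\varepsilon^3}$. Thus, for large enough $C$,

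$$T^{-1/2}\le\tau_t\le\min(\kappa,\varepsilon)/3.\tag{4}$$

Let $\mathbf e_t$ and $\hat{\mathbf u}$ be the unit vectors along $\mathbf w_t$ and $\mathbf u$, with zero vectors left as zero. The proof has three parts.

*Claim 1.* From $\mathbf e_t$ and $\hat{\mathbf u}$ one can construct a set $H$ of attributes and a symmetric matrix $0\preceq Q_t\preceq I$ such that:

- $\|Q_t\mathbf e_t\|_2\le\eta$ and $\|Q_t\hat{\mathbf u}\|_2\le\eta$;
- $I-Q_t$ has rank at most $D=2+16L^2/\varepsilon^2$;
- the rows of $Q_t$ indexed by $H$ vanish, and the rows of $I-Q_t$ outside $H$ have length at most $\nu$.

Given these matrices, the teacher acts as follows. At step $t$ it draws a fresh standard Gaussian vector $\mathbf N_t$. It also draws a vector $\boldsymbol\zeta_t$ of fresh independent signs with mean $\boldsymbol\beta_t=-2\tau_t\mathbf e_t/\varepsilon$, which is possible by (4). It sets

$$\boldsymbol\xi_t=\mathbf x_t+\varepsilon\boldsymbol\zeta_t,\qquad \boldsymbol\mu_t=\mathbf b_t-2\tau_t\mathbf e_t,\qquad R_t=Q_t+\eta(I-Q_t),$$

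$$\mathbf v_t=\boldsymbol\mu_t+Q_t(\boldsymbol\xi_t-\boldsymbol\mu_t)+\nu R_t\mathbf N_t.\tag{5}$$

We run this process for all $T$ steps, updating the learner as though every $\mathbf v_t$ were a mistake. Let $\mathcal F_t$ be generated by the secret and the first $t$ steps. Given $\mathcal F_{t-1}$, the vector $\boldsymbol\xi_t$ has mean $\boldsymbol\mu_t$ and independent components in $[-2,2]$.

*Claim 2.* Outside an event of probability $0.06$, the three conclusions hold at every step with $\mathbf e_t\cdot\mathbf b_t\le\tau_t$.

*Claim 3.* For each $0\le t<T$, we have $\Pr(\mathbf e_{t+1}\cdot\mathbf b_{t+1}>\tau_{t+1})\le4e^{-L}$.

Since $4Te^{-L}\le0.04$, the claims prove the theorem.

*Proof of Claim 1.* For a set $H$, let $A$ be the matrix with columns $\mathbf e_t,\hat{\mathbf u}$, with its rows in $H$ replaced by zero. Put

$$M=A^\top A+\eta^2I,\qquad \Pi=AM^{-1}A^\top .$$

Start with $H$ empty. While some $\Pi_{ii}$ exceeds $\nu^2$, add the first such $i$ to $H$ and recompute. Each addition multiplies $\det M$ by $1-\Pi_{ii}<e^{-\nu^2}$. The determinant starts below 4 and is always at least $\eta^4$. Hence

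$$|H|\le\nu^{-2}\ln(4/\eta^4)\le2L/\nu^2 .$$

Let $Q_t=P-\Pi$, where $P$ projects onto the coordinates outside $H$. Since $0\preceq\Pi\preceq P$, we have $0\preceq Q_t\preceq I$. Row $i$ of $\Pi$ has squared length at most $\Pi_{ii}\le\nu^2$, and $I-Q_t$ has rank at most $|H|+2$. Finally,

$$Q_t[\mathbf e_t,\hat{\mathbf u}]=\eta^2AM^{-1}.$$

The singular values of this matrix have the form $\eta^2s/(s^2+\eta^2)\le\eta$.

*Proof of Claim 2.* Each of the quantities

$$|(\Pi(\boldsymbol\xi_t-\boldsymbol\mu_t))_i|,\qquad \nu|(R_t\mathbf N_t)_i|,\qquad \nu|N_{t,i}|$$

exceeds $\varepsilon$ with probability at most $2e^{-L}$. The total probability of these events is at most $6nTe^{-L}=0.06$. Suppose none occurs.

For $i\in H$, equation (5) gives $|v_{t,i}|\le|\mu_{t,i}|+\varepsilon\le\sigma_{j,i}+2\varepsilon$. For $i\notin H$, it gives $|v_{t,i}|\le|\xi_{t,i}|+2\varepsilon\le\sigma_{j,i}+3\varepsilon$.

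If $\mathbf e$ is either $\mathbf e_t$ or $\hat{\mathbf u}$, then $\|R_t\mathbf e\|_2\le2\eta$, and so

$$|\mathbf e\cdot(\mathbf v_t-\boldsymbol\mu_t)|\le4\eta\sqrt n+2\eta\sqrt n\le\tau_t.$$

When $\mathbf w_t\ne0$, it follows that $\mathbf e_t\cdot\mathbf v_t\le\mathbf e_t\cdot\mathbf b_t-\tau_t\le0$. The case $\mathbf w_t=0$ is immediate. Also $\hat{\mathbf u}\cdot\mathbf v_t\ge\hat{\mathbf u}\cdot\mathbf b_t-3\tau_t$, and $3\tau_t\le\kappa$.

*Proof of Claim 3.* Fix $t$, and abbreviate $\mathbf a_{t,s}$ and $\lambda_{t,s}$ to $\mathbf a_s$ and $\lambda_s$. We first rewrite $Z_t$ as though no repairs had been made.

Call step $s\le t$ *heavy* if $\lambda_s>1/4$, and *light* otherwise. There are at most $4K$ heavy steps. We can choose numbers $\theta_{r,s}$ with

$$\sum_{r=s}^t\theta_{r,s}\mathbf a_r=\mathbf a_s,\qquad \sum_r\theta_{r,s}^2\le4\lambda_s,\qquad \theta_{s,s}=0\ \text{ if $s$ is light}.\tag{6}$$

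For a heavy step, take $\theta_{s,s}=1$ and the rest zero. For a light step, the minimizer defining $\lambda_s$ has $|\theta_s|\le1/2$. Move that term to the other side and divide by $1-\theta_s$.

Let $\tilde R_s=R_s$ at heavy steps and $\tilde R_s=I$ at light steps. Then

$$\mathbf v_s=\boldsymbol\xi_s+\nu\tilde R_s\mathbf N_s+\mathbf d_s,$$

where

$$\mathbf d_s=-(I-Q_s)\big(\boldsymbol\xi_s-\boldsymbol\mu_s+\mathbf 1_{\{s\text{ light}\}}\,\nu(1-\eta)\mathbf N_s\big).$$

Define

$$\mathbf m_r=\nu^{-1}\sum_{s\le r}\theta_{r,s}\mathbf d_s,\qquad \mathbf N'_r=\tilde R_r\mathbf N_r+\mathbf m_r.$$

By (6),

$$Z_t=\sum_{r\le t}\mathbf a_r(\mathbf x_r+\varepsilon\boldsymbol\zeta_r+\nu\mathbf N'_r)^\top.\tag{7}$$

Note that $\mathbf m_r$ does not depend on $\mathbf N_r$. At a light step $\theta_{r,r}=0$, and at a heavy step $\mathbf d_r$ does not involve $\mathbf N_r$.

Next we bound the shifts $\mathbf m_r$. The $\mathbf d_s$ are martingale differences for $(\mathcal F_s)$. Conditionally, each is the image of a sub-Gaussian vector with variance proxy at most 5 under a contraction of rank at most $D$. Thus $\|\mathbf d_s\|_{L^m}=O(\sqrt{Dm})$.

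The array $(\mathbf m_r)_{r\le t}$ is the sum over $s$ of the martingale differences $(\nu^{-1}\theta_{r,s}\mathbf d_s)_{r\le t}$. By (3) and (6), its $L^m$ norm is $O(\nu^{-1}m^{3/2}\sqrt{DK})$. Markov's inequality with $m=L$ shows that, outside an event of probability $e^{-L}$,

$$\sum_r\|\mathbf m_r\|_2^2=O(\nu^{-2}L^3DK)=O_\varepsilon(KL^6).\tag{8}$$

We now compare two laws for the whole script together with $(\boldsymbol\zeta_r,\mathbf N'_r)_{r\le t}$. One is the actual law. In the other, called $P_0$, the script has the same distribution, while the $\boldsymbol\zeta_r$ and $\mathbf N'_r$ are independent uniform sign vectors and standard Gaussians, independent of the script.

Given the script and the $\boldsymbol\zeta_r$, the change from $\mathbf N$ to $\mathbf N'$ can be inverted one step at a time. So the actual conditional law of $\mathbf N'_r$ is normal with mean $\mathbf m_r$ and covariance $\tilde R_r^2$. Its density is at most $(\det\tilde R_r)^{-1}$ times the normal density with that mean and covariance $I$. At a heavy step $\det\tilde R_r\ge\eta^D$. The likelihood ratio $\mathcal L$ of the actual law to $P_0$ therefore satisfies

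$$\ln\mathcal L\le\sum_{r,i}\ln(1+\beta_{r,i}\zeta_{r,i})+4KD\ln\frac1\eta+\sum_r\Big(\mathbf m_r\cdot\tilde R_r\mathbf N_r+\tfrac12\|\mathbf m_r\|_2^2\Big).$$

The conditional mean of $\prod_i(1+\beta_{r,i}\zeta_{r,i})$ is at most $e^{4\tau_r^2/\varepsilon^2}$. Except with probability $e^{-L}$, the first sum is thus at most

$$L+\frac4{\varepsilon^2}\sum_{r\le t}\tau_r^2\le L+\frac{h\tau_{t+1}^2}{4}.$$

Also, $\exp\sum_r(\mathbf m_r\cdot\tilde R_r\mathbf N_r-\frac12\|\mathbf m_r\|_2^2)$ has expectation at most 1. Except with probability $e^{-L}$, the last sum is therefore at most $L+\sum_r\|\mathbf m_r\|_2^2$. Combining these estimates with (8), we obtain

$$\ln\mathcal L\le\frac{h\tau_{t+1}^2}{4}+C_2KL^6\tag{9}$$

outside an event of probability $3e^{-L}$. Here $C_2$ depends only on $\varepsilon$, and not on $C_1$.

Let $E$ be the event that, for *some* advice string, the normalized output $\mathbf e$ of $F_t$ on the matrix (7) has $\mathbf e\cdot\mathbf b_{t+1}>\tau_{t+1}$. Under $P_0$, inequality (1) applies to each string. Hence $P_0(E)\le2^Be^{-h\tau_{t+1}^2/2}$, and (9) gives

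$$\Pr(E)\le3e^{-L}+\exp\Big(B+C_2KL^6-\frac{h\tau_{t+1}^2}{4}\Big).$$

With $C_1=4(C_2+2)$, this is at most $4e^{-L}$. □

## 5. Optimal algorithms for separable problems

Let $\phi$ and $c$ be continuous, convex, nondecreasing functions on $[0,1]$ that vanish at 0. The *bounded separable problem* $(\phi,c)$ with gap $\gamma\in(0,1]$ has targets and instances in $[-1,1]^n$ satisfying

$$\frac1n\sum_i\phi(|u_i|)\le1,\qquad \frac1n\sum_ic(x_i^2)\le1,\qquad \frac{y\,\mathbf u\cdot\mathbf x}{n}\ge\gamma.$$

Its difficulty turns out to be determined by a process for a single attribute.

A *plan* consists of a filtration $\mathcal G_0\subseteq\dots\subseteq\mathcal G_J$ and random variables $U,\sigma_j,N_j$. The variable $U$ is bounded. Each $\sigma_j$ is bounded, nonnegative and $\mathcal G_{j-1}$-measurable. Each $N_j$ is standard normal, $\mathcal G_j$-measurable and independent of $\mathcal G_{j-1}$. The *value* of the plan is

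$$\sqrt J\,\min_j\mathbb E[U\sigma_jN_j].$$

A plan is *admissible* if

$$|U|\le1,\quad \sigma_j\le1,\quad \mathbb E\phi(|U|)\le1,\quad \mathbb Ec(\sigma_j^2)\le1.$$

Let $V$ be the supremum of the values of admissible plans. Orthogonality of the $\sigma_jN_j$ gives $V\le1$. A small constant $\sigma_1$, with $U$ a small multiple of $\operatorname{sign}N_1$, gives $V>0$.

**Theorem 5.1.** *For every $(\phi,c)$ and $\varepsilon>0$ there is a constant $C$ such that the following hold, with $M=V^2/\gamma^2$.*

*(a) For every $n$ and $\gamma\le1/C$, some scheduled quasi-additive algorithm of capacity at most $C\ln(1/\gamma)$ makes at most $(1+\varepsilon)M$ mistakes.*

*(b) Every linear-memory learner whose capacity up to $M$ satisfies*

$$CK\ln^6(2n/\gamma)\le\min(n,\gamma^{-2})\tag{10}$$

*can be forced to make at least $(1-\varepsilon)M$ mistakes.*

We need two lemmas. The first turns a plan into a teacher.

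**Lemma 5.2.** *Fix a plan of value $V_0$ and $0<\varepsilon<1$. There is a constant $C$ such that the following holds whenever the capacity up to $J\ell$ satisfies $CK\ln^6(100nJ\ell)\le\min(n,\ell)$. Let $(u_i,\sigma_{1,i},\dots,\sigma_{J,i})$, for $i\le n$, come from independent copies of the plan. With probability at least $0.8$, a teacher forces at least $(1-\varepsilon)J\ell$ mistakes, each of which satisfies, for some $j$,*

$$\frac{\mathbf u\cdot\mathbf v_t}{n}\ge\frac{V_0-\varepsilon}{\sqrt{J\ell}},\qquad |v_{t,i}|\le\sigma_{j,i}+\varepsilon\quad\text{for all }i.$$

**Proof:** Let $A\ge1$ bound $|U|$ and the $\sigma_j$. Use the script with scales $\boldsymbol\sigma_j/A$ and parameter $\varepsilon/(4A)$ whose block sums are the quantile transforms of the $N_{j,i}$. Exchangeability within a block and (2) give

$$\mathbb E[Au_ib_{t,i}]=\frac{\mathbb E[u_i\sigma_{j,i}G_{j,i}]}{\ell}\ge\frac{V_0}{\sqrt{J\ell}}-\frac{3A^2}{\ell}.$$

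The variables $Au_ib_{t,i}$ are independent over $i$. Each is at most $A^2$ times the magnitude of an average of at least $\varepsilon\ell/(4A)$ uniform signs. They are therefore sub-Gaussian at scale $O(\ell^{-1/2})$. Except with probability $Te^{-\Omega(n)}\le0.1$, we have

$$\frac{A\,\mathbf u\cdot\mathbf b_t}{n}\ge\frac{V_0-\varepsilon/2}{\sqrt{J\ell}}\qquad\text{for every }t.$$

Apply Theorem 4.1 with

$$\kappa=\min\Big(1,\frac{\varepsilon\sqrt n}{2A^2\sqrt{J\ell}}\Big),$$

and multiply its vectors by $A$. Its hypothesis holds because $\kappa^2T=\Omega(\min(n,\ell))$. The conclusions follow from $\|\mathbf u\|_2\le A\sqrt n$. □

The second lemma says that general martingales do no better than plans. Consider laws of $(U,S_1,\dots,S_T)$ on $[-1,1]^{T+1}$ with

$$\mathbb E[S_t\mid S_1,\dots,S_{t-1}]=0,\qquad \mathbb E\phi(|U|)\le1,\qquad \mathbb Ec(S_t^2)\le1.\tag{11}$$

They form a convex, weakly compact set. Let $\gamma_T$ be the maximum over this set of $\min_t\mathbb E[US_t]$.

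**Lemma 5.3.** $\limsup_{T\to\infty}\gamma_T\sqrt T\le V$.

**Proof:** Take a maximizing law and fix a large integer $D$. Discard fewer than $D^D$ final steps, so that the remaining number $T'$ is divisible by $D^D$.

For $l=0,\dots,D$, divide time into $D^l$ equal blocks and average the conditional variances $\mathbb E[S_t^2\mid S_1,\dots,S_{t-1}]$ over each block. Along any sample path, the averages at a uniformly random time form a martingale in $l$ with values in $[0,1]$. So at some level $l\ge1$, the expected mean squared difference between a block's average and its parent's is at most $1/D$.

Use this level. Let $J=D^l$, let $A_j$ be the average for block $j$, and put $A_0=0$. Let $\mathcal G_j$ be generated by the first $j$ blocks, and set $\sigma_j^2=\mathbb E[A_j\mid\mathcal G_{j-1}]$. Jensen's inequality gives $\mathbb Ec(\sigma_j^2)\le1$. All but a fraction $1/D$ of the blocks share a parent with their predecessor, so

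$$\frac1J\sum_j\mathbb E(A_j-\sigma_j^2)^2\le\frac1J\sum_j\mathbb E(A_j-A_{j-1})^2\le\frac5D.\tag{12}$$

Let $Y_j$ be the sum over block $j$, divided by $\sqrt{T'/J}$. Expanding one increment at a time, as in the martingale central limit theorem, gives for each real $\theta$

$$\mathbb E\big[e^{\mathrm i\theta Y_j+\theta^2A_j/2}\mid\mathcal G_{j-1}\big]=1+O_\theta\big(\sqrt{J/T'}\big).$$

By (12), the conditional characteristic function of $Y_j$ thus approaches $e^{-\theta^2\sigma_j^2/2}$ in mean, averaged over $j$, as first $T$ and then $D$ tend to infinity. The conditional fourth moments are uniformly bounded, so the same convergence holds in quadratic Wasserstein distance.

Now apply the conditional quantile coupling, adding a fresh uniform variable to each $\mathcal G_j$. For any $\varepsilon>0$ and sufficiently large $D$ and $T$, it gives standard normals $N_j$, independent of $\mathcal G_{j-1}$, with

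$$\sum_j\mathbb E(Y_j-\sigma_jN_j)^2\le\varepsilon^4J.$$

These errors are martingale differences, hence orthogonal. Since $|U|\le1$,

$$\sum_j\big|\mathbb E[U(Y_j-\sigma_jN_j)]\big|\le\varepsilon^2\sqrt J.$$

Discard the at most $\varepsilon J$ blocks whose term exceeds $\varepsilon/\sqrt J$. We have $\mathbb E[UY_j]\ge\gamma_T\sqrt{T'/J}$. The remaining blocks therefore form an admissible plan, and show that

$$V\ge\sqrt{1-\varepsilon}\,\big(\gamma_T\sqrt{T'}-\varepsilon\big).\qquad\square$$

**Proof of Theorem 5.1:** Choose an auxiliary $\varepsilon'>0$ small enough in terms of $\varepsilon$ and $(\phi,c)$.

For (a), let $T=\lceil(1+\varepsilon)M\rceil$. Consider rates with $a_t\ge\varepsilon'/T$ and $\sum_t a_t=1$. For any law satisfying (11), the least possible value of $\sum_ta_t\mathbb E[US_t]$ is at most $\gamma_T+\varepsilon'/\sqrt T$. By Lemma 5.3, this bound is less than $\gamma$ when $\gamma$ is small. The minimax theorem provides one choice of rates that achieves it for all these laws.

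The zero law satisfies the moment constraints strictly. Lagrange duality therefore gives $\alpha,\beta_t\ge0$ such that

$$\mathbb E\Big[U\sum_ta_tS_t-\alpha\phi(|U|)-\sum_t\beta_tc(S_t^2)\Big]+\alpha+\sum_t\beta_t<\gamma\tag{13}$$

for every law on $[-1,1]^{T+1}$ that satisfies just the martingale condition.

Put $g_T(z)=\max_{|u|\le1}\,(uz-\alpha\phi(|u|))$. Working backward, form the concave envelope on $[-1,1]$ of

$$v\mapsto g_t(z+a_tv)-\beta_tc(v^2).$$

Let $g_{t-1}(z)$ be its value at 0, and $f_{t-1}(z)$ its right derivative there. Then

$$g_t(z+a_tv)\le g_{t-1}(z)+f_{t-1}(z)v+\beta_tc(v^2).\tag{14}$$

Each $g_t$ is 1-Lipschitz, so each envelope value is attained by a mean-zero law on at most two points. Chaining these laws and applying (13) gives $g_0(0)+\alpha+\sum_t\beta_t<\gamma$.

Run the algorithm with rates $a_t$ and transformations $f_t$. On a mistake, the linear terms of (14) have nonpositive sum over the attributes. After $T$ mistakes we would have

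$$\gamma\le\frac{\mathbf u\cdot\mathbf z_T}{n}\le\alpha+\frac1n\sum_ig_T(z_{T,i})\le\alpha+g_0(0)+\sum_t\beta_t<\gamma,$$

which is impossible. Lemma 2.1(b) bounds the capacity.

For (b), take an admissible plan of value at least $V-\varepsilon'$, and put $\theta=1-\varepsilon'$. By convexity,

$$\mathbb E\phi(\theta|U|)<1,\qquad \mathbb Ec(\theta^2\sigma_j^2)<1.$$

Choose $0<\varepsilon''\le\varepsilon'$ so that also $\mathbb Ec(\theta^2(\sigma_j+\varepsilon'')^2)<1$. Apply Lemma 5.2 with $\varepsilon''$, and multiply the target and instances by $\theta$. Condition (10) makes $n$ large. By the law of large numbers, all the constraints then hold, together with the conclusions of the lemma, with positive probability.

The gap is at least $\theta^2(V-2\varepsilon')/\sqrt{J\ell}$. Take the largest $\ell$ for which this is at least $\gamma$. For small $\varepsilon'$ and large $C$, the number of mistakes is at least $(1-\varepsilon)M$. □

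## 6. The $p$-norm Perceptron

Let $2\le p<\infty$ and $1/p+1/q=1$. Suppose $\|\mathbf u\|_q\le1$ and $\|\mathbf x\|_p\le1$, and that the gap is $\gamma$. Theorem 7.1(a) of Grove et al. (2001) says that the $p$-norm Perceptron makes at most $(p-1)/\gamma^2$ mistakes. We match this with an explicit plan.

**Theorem 6.1.** *For every $2\le p<\infty$ and $\varepsilon>0$ there is a constant $C$ with the following property. Every linear-memory learner whose capacity up to $(p-1)/\gamma^2$ satisfies (10) can be forced to make at least*

$$(1-\varepsilon)\,\frac{p-1}{\gamma^2}$$

*mistakes on this problem.*

**Proof:** Take independent standard normals $N_j$ for $j_0\le j\le j_1$, and define

$$\alpha_j=\frac1{\sqrt{(p-1)j}},\qquad E_j=\exp\sum_{i=j_0}^j\alpha_iN_i,$$

$$\sigma_j=\frac{E_{j-1}}{\|E_{j-1}\|_{L^p}},\qquad U=\frac{E_{j_1}^{\,p-1}}{\|E_{j_1}^{\,p-1}\|_{L^q}}.$$

The expectation $\mathbb E[U\sigma_j]$ factors over the $N_i$. The factor is 1 for $i<j$, and $e^{-(p-1)\alpha_i^2/2}$ for $i\ge j$. Gaussian integration by parts gives

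$$\mathbb E[U\sigma_jN_j]=(p-1)\alpha_j\exp\Big(-\frac12\sum_{i=j}^{j_1}\frac1i\Big)\ge\sqrt{\frac{(p-1)(j-1)}{j\,j_1}}.$$

Take $j_0$ and $j_1/j_0$ large, and then truncate $U$ and the $\sigma_j$ at a large constant. For any $\varepsilon'>0$ this gives a plan with

$$\mathbb E|U|^q\le1,\qquad \mathbb E\sigma_j^p\le1,\qquad \text{value}\ \ge\sqrt{p-1}-\varepsilon'.$$

Apply Lemma 5.2 with $\varepsilon'$. By the law of large numbers, with positive probability we also have

$$\|\mathbf u\|_q\le(1+2\varepsilon')n^{1/q},\qquad \|\mathbf v_t\|_p\le(1+2\varepsilon')n^{1/p}.$$

After dividing by these bounds, the gap is at least

$$\frac{\sqrt{p-1}-2\varepsilon'}{(1+2\varepsilon')^2\sqrt{J\ell}}.$$

Choose $\varepsilon'$ small, and take the largest $\ell$ for which this is at least $\gamma$. □

The dependence of (10) on $n$ is right up to logarithms. To see this, let a learner store its mistakes and predict with the centroid of

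$$\{\mathbf w:\ \|\mathbf w\|_q\le2,\ \ \mathbf w\cdot\mathbf v_s>0\text{ for all past }s\}.$$

This set contains an open $q$-norm ball of radius $\gamma$. By Grünbaum's (1960) theorem, each mistake removes at least a fraction $1/e$ of its volume. The learner makes $O(n\log(2/\gamma))$ mistakes, and so needs only that much capacity.

For example, let $n=\lceil\ln^8(1/\gamma)\rceil$ and $p=2$. The centroid method makes $O(\log^9(1/\gamma))$ mistakes. Every learner that computes its weights from the plain sum can be forced to make $(1-o(1))/\gamma^2$.

Some assumption on dimension is necessary. In the plane, a learner can step through $O(1/\gamma)$ equally spaced directions using only its count of mistakes.

## 7. Arbitrary weights on the cube

The constants in Sections 5 and 6 depend on a geometry fixed in advance. We now let the target class vary freely with $n$, which is needed for sparse targets. Instances lie in $[-1,1]^n$ and the gap is $\delta$. For a compact class $\mathcal U\subset\mathbb R^n$ with more than one element, put

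$$\omega=\mathbb E\max_{\mathbf u\in\mathcal U}\mathbf u\cdot\mathbf N,\qquad \rho=\max_{\mathbf u\in\mathcal U}\|\mathbf u\|_2,\qquad M=\frac{\omega^2}{\delta^2}.$$

Thus $\omega$ is the Gaussian width of the class, and $\omega^2/\rho^2$ is an effective dimension.

**Theorem 7.1.** *For every $\varepsilon>0$ there is a constant $C$ such that the following hold whenever $M\ge1$.*

*(a) For every $\mathcal U$, any linear-memory learner whose capacity up to $M$ satisfies*

$$CK\ln^6(2nM)\le\min(M,\ \omega^2/\rho^2)$$

*can be forced to make at least $(1-\varepsilon)M$ mistakes.*

*(b) Suppose $\mathcal U$ consists of all signed permutations of one vector, and $C\ln^2(2n)\le\min(M,\omega^2/\rho^2)$. Then a scheduled quasi-additive algorithm with constant rate makes at most $(1+\varepsilon)M$ mistakes.*

**Proof:** For (a), it suffices to obtain $(1-O(\varepsilon))M$ for small $\varepsilon$. Use a script with one block, unit scales, and

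$$\ell=\Big\lfloor M\Big(\frac{1-4\varepsilon}{1+3\varepsilon}\Big)^2\Big\rfloor .$$

Choose $\mathbf u\in\mathcal U$ to maximize $\mathbf u\cdot\mathbf G$, and put $\delta'=\omega/\sqrt\ell$.

Couple $\mathbf G$ with $\mathbf N$ by (2). The error $\boldsymbol\Delta=\sqrt\ell\,\mathbf N-\mathbf G$ has independent symmetric components. Condition on their magnitudes, apply the contraction principle, and compare signs with Gaussians. This gives

$$\mathbb E\max_{\mathbf u'\in\mathcal U}\mathbf u'\cdot\boldsymbol\Delta\le\sqrt{\pi/2}\;\omega\,\mathbb E\|\boldsymbol\Delta\|_\infty=O(\omega\ln 2n).$$

Hence $\mathbb E[\mathbf u\cdot\mathbf G]\ge(1-\varepsilon)\ell\delta'$. The Efron–Stein inequality, applied to the $n\ell$ signs, bounds the variance of $\mathbf u\cdot\mathbf G$ by $2\rho^2\ell$. With probability at least $0.9$, therefore, $\mathbf u\cdot\mathbf G/\ell\ge(1-2\varepsilon)\delta'$.

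Given $\mathbf G$, the components of $\mathbf b_t$ are independent averages of at least $\varepsilon\ell$ signs sampled without replacement. Except with probability $Te^{-\varepsilon^3\omega^2/(2\rho^2)}\le0.1$,

$$\mathbf u\cdot\mathbf b_t\ge\mathbf u\cdot\mathbf G/\ell-\varepsilon\delta'\qquad\text{for all }t.$$

Apply Theorem 4.1 with $\kappa=\min(1,\varepsilon\delta'/\rho)$. With positive probability it yields $\lfloor(1-\varepsilon)\ell\rfloor$ mistakes satisfying

$$\mathbf u\cdot\mathbf v_t\ge(1-4\varepsilon)\delta',\qquad \|\mathbf v_t\|_\infty\le1+3\varepsilon.$$

Dividing the instances by $1+3\varepsilon$ proves (a).

For (b), sort the magnitudes of the weights as $u_1^*\ge\dots\ge u_n^*$. Put $u^*_{n+1}=0$ and $c_m=u_m^*-u_{m+1}^*$. Define $q_m\ge0$ by $\Pr(|N|>q_m)=m/n$. With $T=\lceil(1+\varepsilon)M\rceil$, set

$$g_T(z)=\sum_mc_m\big(|z|-2-q_m\sqrt T\big)_+,$$

$$g_t(z)=\frac{g_{t+1}(z+1)+g_{t+1}(z-1)}2,\qquad f_t(z)=\frac{g_{t+1}(z+1)-g_{t+1}(z-1)}2.$$

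The algorithm uses rate 1 and the transformations $f_t$. Convexity gives $g_{t+1}(z+v)\le g_t(z)+vf_t(z)$ for $|v|\le1$. After $T$ mistakes, therefore, $\sum_ig_T(z_{T,i})\le ng_0(0)$.

Let $\mathrm{Top}_m(\mathbf z)$ be the sum of the $m$ largest magnitudes in $\mathbf z$. For every target,

$$\mathbf u\cdot\mathbf z\le\sum_mc_m\mathrm{Top}_m(\mathbf z)\le\sum_mmc_m\big(2+q_m\sqrt T\big)+\sum_ig_T(z_i).$$

Now $g_0(0)$ is the mean of $g_T$ at a sum of $T$ uniform signs. The first inequality in (2) shows that $T$ mistakes would imply

$$\delta T\le2\|\mathbf u\|_1+\sqrt T\sum_mc_m\,n\,\mathbb E\big[|N|\mathbf 1_{\{|N|>q_m\}}\big].\tag{15}$$

The number $X_m$ of components of $\mathbf N$ with magnitude above $q_m$ has mean $m$ and variance at most $m$. Their total magnitude is at most

$$\mathrm{Top}_m(\mathbf N)+(X_m-m)_+\|\mathbf N\|_\infty.$$

The last term has mean $O(\sqrt{m\ln2n})$. Moreover,

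$$\sum_mc_m\mathbb E\,\mathrm{Top}_m(\mathbf N)=\omega,\qquad \sum_mc_m\sqrt m\le\sum_m\frac{u_m^*}{\sqrt m}\le\rho\sqrt{1+\ln n}.$$

Since $\|\mathbf u\|_1\le\sqrt{\pi/2}\,\omega$, inequality (15) gives

$$\delta T\le3\omega+\sqrt T\,\big(\omega+O(\rho\ln2n)\big).$$

This is false for our $T$ when $C$ is large. □

As an example, take $\mathcal U=\{\pm1\}^n$ and $\delta=1$. Perceptron's bound is $n^2$. The algorithm in part (b) achieves $(2/\pi+o(1))n^2$, and no linear-memory learner of capacity $o(n/\log^6n)$ improves this constant. The centroid method needs only $O(n\log n)$ mistakes.

For sparse vectors we recover Winnow's constant. When $\|\mathbf u\|_1\le1$, $\|\mathbf x\|_\infty\le1$ and the gap is $\gamma$, Balanced Winnow makes at most $2\ln(2n)/\gamma^2$ mistakes. This is the Weighted Majority bound in Section 6 of Grove et al. (2001), applied to the attributes and their negations.

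**Corollary 7.2.** *For every $0<\varepsilon<1$ there is a constant $C$ with the following property. Every linear-memory learner whose capacity up to $2\ln(2n)/\gamma^2$ satisfies*

$$CK\ln^6(2n/\gamma)\le\min(n^{\varepsilon/2},\gamma^{-2})$$

*can be forced to make at least $(1-\varepsilon)\,2\ln n/\gamma^2$ mistakes on this problem.*

**Proof:** Let $m=\lceil n^{\varepsilon/2}\rceil$, and take the targets with $m$ entries equal to $\pm1/m$ and the rest zero. Then $\rho^2=1/m$ and $\omega^2\le2\ln(2n)$. Divide the attributes into $m$ groups of size at least $\lfloor n/m\rfloor$ and select the largest Gaussian in each. This gives $\omega^2\ge(2-o(1))\ln(n/m)$. Apply Theorem 7.1(a) with $\varepsilon/4$. □

## 8. Related work

Kivinen, Warmuth and Auer (1997) proved lower bounds for additive algorithms whose weights stay in the span of the instances, apart from an initial vector. Winnow escapes those bounds through its transformation. Our bounds allow every transformation, and restrict only what is remembered.

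Srebro, Sridharan and Tewari (2011) showed that mirror descent has nearly optimal regret in general geometries. Gatmiry, Schneider and Jegelka (2024) obtained the optimal asymptotic rate up to a constant factor for centrally symmetric sets. These results allow inseparable sequences. The centroid method shows that their lower bounds do not carry over to separable data without some restriction on the learner.

The closest lower bounds concern memory in convex feasibility and optimization. Following a question of Woodworth and Srebro (2019), Marsden, Sharan, Sidford and Valiant (2022) showed that optimal query complexity requires superlinear memory. Blanchard (2024) proved that the exponent 2 is essentially necessary for Euclidean feasibility with nearly linear memory. His exponent decreases as the memory approaches $n^2$ bits. Those results allow arbitrary encodings of the past, which ours do not. In return, ours allow exact real numbers and cover non-Euclidean problems. They also retain the exponent and the leading constant up to nearly $n^2$ stored numbers. Recent work by OpenAI (2026) gives memory lower bounds for a different problem, regression from independent Gaussian examples.

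Several of our ingredients are established ideas. The backward recursions in Sections 5 and 7 follow boost-by-majority (Freund, 1995) and drifting games (Schapire, 2001). Foster, Rakhlin and Sridharan (2018) develop the general duality between martingale inequalities and algorithms that keep additive statistics. The constant $p-1$ is familiar from martingale moment inequalities (Rio, 2009). Hiding a drift in a bridge is the mechanism of Kyle's (1985) model of informed trading. Spreading a displacement over later Gaussian steps appears in privacy amplification by iteration (Feldman, Mironov, Talwar & Thakurta, 2018) and, for martingale displacements, in the entropic central limit theorem of Eldan, Mikulincer and Zhai (2020).

To our knowledge, the conversion to separable mistakes in Theorem 4.1 and the sharp lower bounds that follow from it are new.

## 9. Future work

Our proof needs coefficients that are fixed in advance. A learner that chooses its rate after inspecting an instance can accumulate second moments, and these expose the variance that our teacher removes. The results therefore do not cover such learners or general bounded-memory algorithms. Whether the same bounds hold for them is the most important remaining question.

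The teacher also uses real-valued instances and relies on the hypothesis being linear. Boolean instances and nonlinear hypotheses need further ideas. Finally, our constants grow at least exponentially in $1/\varepsilon$, and we have not determined what a plain sum can achieve in a fixed dimension $n\ge3$.

## 10. Conclusion

We have determined the leading term of the best mistake bound for linear-memory learners on several broad families of problems, when their capacity is polylogarithmically below both that bound and the effective dimension. In every case one sum, transformed componentwise, is enough. In particular, the original bounds for Perceptron, the $p$-norm Perceptron and Winnow already have the best possible constants in this class. An algorithm that improves on them must remember more, choose what to remember from the data, or give up linear hypotheses.
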